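# One Gaussian Release Attains the Near-Optimal Competitive Ratio for Black-Box MMD Data Generation under zCDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Many private generative models use their feature extractor mainly by optimizing losses built from it. We determine, up to logarithmic factors, what such black-box access costs when error is squared maximum mean discrepancy (MMD) and privacy is $\rho$-zero-concentrated differential privacy (zCDP). A black-box mechanism may adaptively request exact minimizers of arbitrary losses of images and their features. Its competitive ratio is the worst case, over $D$-dimensional feature maps, of its error divided by the minimax private error for that map. With $m$ records, $\rho\le1$, $n=m\sqrt\rho\ge1$, and a polynomial budget of at least $2D+2$ requested images, the best ratio is
$$\max\Big\{1,\ \min\big\{n,\ \sqrt{n+D/n},\ D/n\big\}\Big\}$$
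up to logarithmic factors in $D$. This function has two peaks of order $D^{1/3}$. It is attained by one Gaussian release of reweighted features, followed by MMD minimization, with the features pruned at high privacy. The lower bound is unconditional and allows losses that depend on the private data. It also gives feature maps on which, at a fixed small error and fixed $\rho$, polynomial-budget black-box mechanisms need $\Omega(\sqrt D)$ records, although $O(\sqrt{\log D})$ suffice without the restriction.

## 1 INTRODUCTION

Differential privacy charges for every access to sensitive data, which makes iterative training expensive. Private synthetic data lets us pay once and then reuse the result, but the model that generates the data must itself be trained privately.

Harder et al. (2023) address this with a method called DP-MEPF. They average the features of a pre-trained network over the private dataset, add Gaussian noise once, and train a generator to match the noisy average. For $m$ records, $D$ features and noise multiplier $\sigma$, they bound the excess squared MMD by $O_p(\sigma^2D/m^2)$ when the generator can match the data. Their features have dimension in the hundreds of thousands. At high privacy they observe that long training degrades the samples, which they attribute to fitting the noise. They respond with early stopping, and suggest two further directions: pruning the features, and adapting them through additional private releases.

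How much can changes like these achieve? The natural benchmark is the best private mechanism for the given features. Such a mechanism may rely on a complete map of feature space, for instance a net of the features of all possible images. A training procedure has no such map. It chooses a loss, looks for images that make the loss small, and repeats.

We study this restriction in a generous form. A mechanism may choose any loss, even one that depends on the private data, and receives an exact global minimizer. It may do this adaptively, with unlimited computation between requests. We limit only the total number of images returned. For squared MMD under zCDP, we show the following.

- A mechanism with one Gaussian release and at most $2D+2$ requested images is within a factor $O(D^{1/3}\log D)$ of the best zCDP mechanism, for every feature map. We give the factor at each sample size (Theorem 4.1).
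- At every sample size, no polynomial-budget black-box zCDP mechanism improves this worst-case factor by more than logarithmic terms (Theorem 4.2). This covers additional releases, adaptive features and any stopping rule within the model.
- On a family of clustered feature maps, black-box zCDP mechanisms need the $\sqrt D$ dependence of DP-MEPF's sample size, while unrestricted ones need exponentially fewer records (Theorem 4.3).

Reweighting and pruning therefore give essentially the whole improvement in competitive ratio that black-box training allows. Improving it further requires more knowledge of the features or the data, or a weaker notion of privacy.

## 2 BACKGROUND

Throughout, $\|\cdot\|$ is the Euclidean norm, $B$ is the closed unit ball of $\mathbb R^D$, and $C,c>0$ are absolute constants that may change between appearances.

**Maximum mean discrepancy.** Let $\mathcal X$ be a finite domain, whose elements we call images, and let $\phi:\mathcal X\to\mathbb R^D$ be a feature map. A distribution $Q$ has mean embedding $\mu_\phi(Q)=\mathbb E_{x\sim Q}\phi(x)$. We identify a dataset $\mathcal D\in\mathcal X^m$ with its empirical distribution. The MMD (Gretton et al., 2012) is
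$$\mathrm{MMD}_\phi(\mathcal D,Q)=\|\mu_\phi(\mathcal D)-\mu_\phi(Q)\|.$$
The mean embeddings form the polytope $K_\phi=\operatorname{conv}\phi(\mathcal X)$.

**Differential privacy.** A mechanism is $\rho$-zCDP if, for datasets differing in one record and every $\lambda>1$, the Rényi divergence of order $\lambda$ between its output distributions is at most $\lambda\rho$ (Bun and Steinke, 2016). Adding $\mathcal N(0,s^2I)$ to a statistic of sensitivity $d$ is $d^2/(2s^2)$-zCDP. The parameters add under adaptive composition, and pure $\varepsilon$-DP implies $\varepsilon^2/2$-zCDP. Our lower bounds use only the following consequence of group privacy:
$$\mathrm{KL}\big(\mathcal M(\mathcal D)\,\|\,\mathcal M(\mathcal D')\big)\le\rho h^2\quad\text{if $\mathcal D,\mathcal D'$ differ in at most $h$ records.}\tag{1}$$
We call $n=m\sqrt\rho$ the effective sample size, and **assume throughout that $\rho\le1$ and $n\ge1$**.

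For a mechanism with output in $\mathbb R^D$, define
$$\operatorname{err}(\mathcal M,\phi)=\max_{\mathcal D\in\mathcal X^m}\mathbb E\|\mathcal M(\mathcal D)-\mu_\phi(\mathcal D)\|^2,\qquad \mathrm{OPT}(\phi)=\inf_{\mathcal M}\operatorname{err}(\mathcal M,\phi).$$
The infimum is over all $\rho$-zCDP mechanisms, which may be designed for $\phi$. We identify a synthetic output $Q$ with $\mu_\phi(Q)$, so its error is the squared MMD. Requiring synthetic output does not change $\mathrm{OPT}$, since projecting onto $K_\phi$ cannot increase the error.

**Black-box training.** A *training query* specifies a batch size $b$ and a loss
$$\ell:(\mathcal X\times\mathbb R^D)^b\to\mathbb R\cup\{\infty\}.$$
The answer is a batch $\big((x_i,\phi(x_i))\big)_{i\le b}$ that minimizes $\ell$, with ties broken by a fixed order on $\mathcal X^b$.

A *black-box mechanism with budget $T$* knows $\mathcal X$, $D$, $m$ and $\rho$, and sees the private images and their features. Its only other access to $\phi$ is through adaptive training queries, whose batch sizes sum to at most $T$ on every run. Synthetic images that it outputs are charged to the budget. Privacy is required of the final output, for each fixed $\phi$.

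A query can evaluate $\phi$ at a chosen image. It can train any generator on fixed seeds with any regularizer, by giving infinite loss to batches that the generator cannot produce. With Gumbel noise added to the loss, it can sample from an exponential mechanism over batches. Iterative methods using such queries, including finite-difference gradient methods, are covered with any stopping rule. Reading the weights of the feature extractor is not covered.

## 3 METHOD

The mechanism has three steps, and only the second reads the private data.

### 3.1 Reweighting the features

**Step 1.** Fix an image $x_0$, and write $v(x)=\phi(x)-\phi(x_0)$. Let $t=\min\{\lfloor n\rfloor,D\}$ and $W_0=0$. For $j=1,\dots,t$, use one query to find
$$x_j\in\arg\max_{x\in\mathcal X}\ \operatorname{Tr}\big[(W_{j-1}+v(x)v(x)^\top)^{1/2}\big],\qquad W_j=W_{j-1}+v(x_j)v(x_j)^\top.$$
This greedily increases the nuclear norm of the matrix with columns $v(x_j)$.

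Let $\Delta=\operatorname{Tr}(W_t^{1/2})/t$ be the average gain per step. If $\Delta=0$, then $\phi$ is constant and we output $x_0$. Otherwise choose a step $j$ whose gain is at most $\Delta$, and set
$$H=W_{j-1}^{1/2},\qquad \Sigma=3\Delta(H+\Delta I),\qquad \psi(x)=\Sigma^{-1/2}v(x).$$
Let $\Pi$ be the orthogonal projection onto the range of $H$. Lemma A.2 shows that $\|\psi(x)\|\le1$ for every image.

### 3.2 Release and training

**Step 2.** Release
$$\tilde\mu_\psi=\mu_\psi(\mathcal D)+\frac{\sqrt2}{n}\,g,\qquad g\sim\mathcal N(0,I),$$
and set $y=\phi(x_0)+\Sigma^{1/2}\tilde\mu_\psi$. The sensitivity of $\mu_\psi$ is at most $2/m$, so this is $\rho$-zCDP. Clipping $\psi$ to the unit ball would preserve privacy even if the optimization in Step 1 were inexact.

**Step 3.** Output a distribution $Q$ that minimizes
$$\begin{cases}\|\Pi(\mu_\phi(Q)-y)\|^2&\text{if }n\le D^{1/3}\quad\text{(pruned loss)},\\[2pt] \|\mu_\phi(Q)-y\|^2&\text{if }n>D^{1/3}\quad\text{(full loss)}.\end{cases}$$
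By Carathéodory's theorem, $D+1$ weighted images suffice. The weights can be optimized inside the loss, so this is one query. Counting the evaluation of $\phi(x_0)$, the total budget is at most $2D+2$.

## 4 THEORETICAL ANALYSIS

We now bound the error of this mechanism and show that its competitive ratio is nearly optimal. Appendix A contains the proofs. Define
$$\Gamma(n,D)=\max\Big\{1,\ \min\big\{n,\ \sqrt{n+D/n},\ D/n\big\}\Big\}.$$

**Theorem 4.1.** *For every finite domain and every $\phi:\mathcal X\to\mathbb R^D$, the mechanism $\mathcal M_\star$ of Section 3 is $\rho$-zCDP, has budget at most $2D+2$, and satisfies*
$$\operatorname{err}(\mathcal M_\star,\phi)\le C\log(2D)\;\Gamma(n,D)\;\mathrm{OPT}(\phi).$$
*The logarithm can be omitted when $n\le D^{1/3}$ or $n\ge D^{2/3}$.*

The mechanism does not need to know $\mathrm{OPT}(\phi)$. Its guarantee passes through five regimes.

| Effective sample size | Order of $\Gamma(n,D)$ | What controls the directions outside the range of $\Pi$ |
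|---|---|---|
| $1\le n\le D^{1/3}$ | $n$ | they are pruned |
| $D^{1/3}\le n\le D^{1/2}$ | $\sqrt{D/n}$ | training denoises them |
| $D^{1/2}\le n\le D^{2/3}$ | $\sqrt n$ | training denoises them |
| $D^{2/3}\le n\le D$ | $D/n$ | their noise is small |
| $n\ge D$ | $1$ | their noise is small |

The ratio rises to order $D^{1/3}$, falls to $D^{1/4}$, and rises to $D^{1/3}$ again before it decays. Our main result shows that every polynomial-budget black-box zCDP mechanism is subject to this same shape.

**Theorem 4.2.** *Let $D,T\ge1$ be integers and let $q=\log(66TD)$. There is a domain $\mathcal X$ with $\log|\mathcal X|=O(D\log(2D)+\log T)$ for which the following holds. If $\mathcal M$ is a black-box mechanism with budget $T$ that is $\rho$-zCDP for every $\phi:\mathcal X\to B$, then for some such $\phi$,*
$$\operatorname{err}(\mathcal M,\phi)\ \ge\ c\;\Gamma\Big(\frac n{\sqrt q},\frac Dq\Big)\,\mathrm{OPT}(\phi)\ \ge\ c\;\frac{\Gamma(n,D)}{\sqrt q}\;\mathrm{OPT}(\phi)\ >\ 0 .$$

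For $2D+2\le T\le D^{O(1)}$, the two theorems agree within a factor $O(\log^{3/2}D)$ at every $n$. In the worst case over $n$, the lower bound is $c(D/q)^{1/3}$. Hence the exponent $1/3$ cannot be improved with a budget of $\exp(D^{o(1)})$. A constant ratio at all sample sizes needs a budget of $\exp(\Omega(D))$.

The same construction separates the sample sizes needed to reach a given error.

**Theorem 4.3.** *In the setting of Theorem 4.2, let $C/\sqrt D\le a\le c$. There is a family $\mathcal F$ of maps $\mathcal X\to B$, independent of $m$ and $\rho$, with these properties.*

1. *If $n\ge C\sqrt q/a^2$, then $\mathrm{OPT}(\phi)\le a^2$ for every $\phi\in\mathcal F$.*
2. *If $n\le c\sqrt D/a$, then every black-box mechanism with budget $T$ that is $\rho$-zCDP on $\mathcal F$ has error at least $2a^2$ for some $\phi\in\mathcal F$.*

For features in $B$, an isotropic Gaussian release followed by exact MMD minimization over all distributions has error at most $2D/n^2$. This is DP-MEPF with an unrestricted generator. It reaches error $a^2$ at $n=\sqrt{2D}/a$, which is optimal on $\mathcal F$ among black-box zCDP mechanisms, up to a constant.

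The hard features consist of a few isolated points, which carry the private data, and polynomially many small balls, which act as decoys. Someone who knows the centers only has to estimate a histogram on a short list.

A black-box mechanism cannot recover that list. By Gaussian isoperimetry, any region with more than an exponentially small chance of containing an isolated point is likely to meet a decoy. Training therefore returns decoys, whatever the loss. The mechanism does see the isolated points in its private input. But privacy forces it to behave similarly when the records at one of those points are replaced, and then it cannot find that point.

## 5 RELATED WORK

Private mean embeddings were used for data release by Balog et al. (2018), and for generator training by Harder et al. (2021, 2023). Ding et al. (2026) obtain optimal rates for particular kernels, including Laplace and neural tangent kernels. We consider all feature maps of a given dimension and compare each with its own optimum.

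This form of comparison goes back to Hardt and Talwar (2010). The outline of our mechanism is due to Nikolov et al. (2013) and Nikolov (2015): they shape Gaussian noise by an enclosing ellipsoid, single out about $n$ directions, and project. Their algorithms take time polynomial in $|\mathcal X|$. Their ratios for squared error contain a factor $\sqrt{\log|\mathcal X|}$, which is at least $\sqrt D$ when $\log|\mathcal X|\ge D$. They compete with all $(\varepsilon,\delta)$-private mechanisms, a stronger benchmark than ours. Edmonds et al. (2020) obtain a constant ratio for sufficiently large datasets.

Under concentrated privacy, Błasiok et al. (2019) come within a factor $\tilde O(1/a)$ of the optimal sample size at error $a$, using explicit nets. Lemma A.3 follows their packing argument, and Lemma A.4 is a two-level version of their chaining mechanism. Theorem 4.3 shows that their guarantee has no polynomial-budget black-box counterpart. Our upper bound adds a greedy construction of the ellipsoid, a nuclear norm bound without logarithmic loss, and the analysis that yields $\Gamma$.

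Optimization oracles have been used for private data release by Gaboardi et al. (2014), Dwork, Nikolov and Talwar (2015), Neel et al. (2019) and Vietri et al. (2020). Neel et al. ask whether everything privately learnable is also learnable oracle-efficiently, and prove a barrier for a restricted class of algorithms. Our lower bound applies to all zCDP mechanisms in the oracle model. It is polynomial in $D$, so it does not settle their question. It also differs from the cryptographic hardness of Ullman and Vadhan (2011), since here exact optimization is free. Hazan and Koren (2016) prove limits on optimization oracles in online learning.

Least squares over a convex set can be far from minimax under Gaussian noise (Zhang, 2013; Chatterjee, 2014; Prasadan and Neykov, 2024). Those results concern one estimator applied to one release, but their examples suggested our decoys. Our proofs also adapt reconstruction arguments (Dinur and Nissim, 2003), correlation arguments from fingerprinting (Bun et al., 2014), and the leave-out analysis of stable sample compression (Bousquet et al., 2020).

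## 6 DISCUSSION

For squared MMD under zCDP, we have determined the competitive ratio of polynomial-budget black-box training up to logarithmic factors. One release attains it. Of the two directions proposed by Harder et al. (2023), pruning is part of our nearly optimal mechanism. Further private releases improve the worst-case ratio by at most logarithmic factors.

These are worst-case statements, and we report no experiments. The hard feature maps are artificial, so adaptivity or early stopping may still help for a particular network. The accuracy of our mechanism also assumes exact optimization.

The lower bound leaves three ways forward. A mechanism could use the internal structure of the network. It could use public samples from the private distribution, which would expose the isolated points. It could also use a guarantee of the $(\varepsilon,\delta)$ type, where (1) can fail and frequently repeated records can be published. We do not know the optimal black-box ratio under that notion, nor the exact dependence on $T$ for very large budgets.

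---

# Supplementary Material

## A Proofs

### A.1 Geometry of the features

In Sections A.1 and A.2, fix $\phi$ and any $\rho$-zCDP mechanism $\mathcal M$ with $\operatorname{err}(\mathcal M,\phi)\le\alpha^2$. We first show that its existence constrains the features. Write $\|V\|_*=\operatorname{Tr}[(VV^\top)^{1/2}]$ for the nuclear norm.

**Lemma A.1.** *Let $1\le t\le n$ be an integer, let $x_0,\dots,x_t$ be any images, and let $V$ have columns $v_i=\phi(x_i)-\phi(x_0)$. Then $\|V\|_*\le8\alpha n\sqrt t$.*

*Proof.* Put $b=\lfloor\rho^{-1/2}\rfloor$, so that $tb\le m$ and $m/b\le2n$. Draw $s$ uniformly from $\{0,1\}^t$. Form a dataset whose $i$th block is $b$ copies of $x_i$ if $s_i=1$, and $b$ copies of $x_0$ otherwise. Pad it with $x_0$. Its embedding is $\mu=\phi(x_0)+(b/m)Vs$. Let $Y$ be the output of $\mathcal M$.

Condition on the other bits $s_{-i}$, and let $p_0,p_1$ be the densities of $Y$ for the two values of $s_i$. By (1) and Pinsker's inequality, their total variation distance is at most $1/\sqrt2$. Therefore
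$$\omega_i:=\mathbb E\operatorname{Var}(s_i\mid Y,s_{-i})=\mathbb E\,\frac12\int\frac{p_0p_1}{p_0+p_1}\ \ge\ \mathbb E\,\frac14\int\min(p_0,p_1)\ \ge\ \frac1{14}.$$

Define
$$u_i=\frac{s_i-\mathbb E[s_i\mid Y,s_{-i}]}{\omega_i},\qquad Z=\frac mb(\mu-Y).$$
The vector $Z-s_iv_i$ is a function of $(Y,s_{-i})$, and $u_i$ has conditional mean zero given these variables. Also $\mathbb E[s_iu_i]=1$. Hence $\mathbb E[Zu_i]=v_i$, that is, $V=\mathbb E[Zu^\top]$. Since $\mathbb E\|u\|^2=\sum_i1/\omega_i\le14t$,
$$\|V\|_*\le\mathbb E\big[\|Z\|\,\|u\|\big]\le2n\alpha\sqrt{14t}\le8\alpha n\sqrt t.\qquad\blacksquare$$

Taking $t=1$ shows that $\phi(\mathcal X)$ has diameter at most $8\alpha n$. In particular, $\mathrm{OPT}(\phi)>0$ unless $\phi$ is constant. Theorem 4.1 is trivial for constant $\phi$, so we exclude that case.

**Lemma A.2.** *The matrix $\Sigma$ of Step 1 satisfies $v(x)^\top\Sigma^{-1}v(x)\le1$ for every image $x$. Moreover,*
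$$\Delta^2\le64\alpha^2n^2/t,\qquad\operatorname{Tr}(\Pi\Sigma)\le384\,\alpha^2n^2,\qquad\|(I-\Pi)v(x)\|^2\le3\Delta^2 .$$

*Proof.* Write $v=v(x)$ and $E=(H^2+vv^\top)^{1/2}-H$. The square root is operator monotone, so $E\succeq0$. At the selected step, the largest gain over all images was at most $\Delta$, so $\operatorname{Tr}E\le\Delta$. Squaring $H+E$ gives $vv^\top=HE+EH+E^2$. Thus
$$v^\top(H+\Delta I)^{-1}v=2\operatorname{Tr}\big[EH(H+\Delta I)^{-1}\big]+\operatorname{Tr}\big[E^2(H+\Delta I)^{-1}\big]\le2\operatorname{Tr}E+\frac{(\operatorname{Tr}E)^2}{\Delta}\le3\Delta.$$
This proves the first claim. The last claim follows because $\Sigma$ acts as $3\Delta^2I$ on the kernel of $H$.

Lemma A.1 gives $t\Delta\le8\alpha n\sqrt t$, which is the bound on $\Delta^2$. Finally, $\operatorname{Tr}H\le t\Delta$ and $\operatorname{rank}\Pi\le t$, so $\operatorname{Tr}(\Pi\Sigma)\le6t\Delta^2\le384\alpha^2n^2$. $\blacksquare$

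For a finite set $U$, let $w(U)=\mathbb E\max_{u\in U}\langle u,g\rangle$, where $g\sim\mathcal N(0,I)$.

**Lemma A.3.** *We have $w(\phi(\mathcal X))\le C\alpha\big(n\log(2n)+\sqrt D\big)$.*

*Proof.* Let $s\ge4\alpha$, and let $U\subset\phi(\mathcal X)$ have pairwise distances greater than $s$. Put $h=\lceil4\alpha m/s\rceil\le m$. For uniformly random $u\in U$, form a dataset from $h$ copies of an image with feature $u$ and $m-h$ copies of $x_0$.

The possible embeddings are more than $4\alpha$ apart. By Markov's inequality, the one nearest to the output of $\mathcal M$ identifies $u$ with probability at least $3/4$. Applying (1) against the dataset consisting only of $x_0$ shows that the mutual information between $u$ and the output is at most $\rho h^2$. Fano's inequality gives
$$\log|U|\le\tfrac43(\rho h^2+\log2)\le C(1+\alpha^2n^2/s^2).$$

Now let $U_0$ be a maximal such set for $s=4\alpha$. Then $\log|U_0|\le Cn^2$, and $w(\phi(\mathcal X))\le w(U_0)+4\alpha\sqrt D$. Dudley's entropy integral and the diameter bound give
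$$w(U_0)\le C\alpha n+C\int_{4\alpha}^{8\alpha n}\Big(1+\frac{\alpha n}{s}\Big)\,ds\le C\alpha n\log(2n).\qquad\blacksquare$$

### A.2 Error of the mechanism

*Proof of Theorem 4.1.* Privacy and the budget follow from Lemma A.2, as explained in Section 3. Fix a dataset, and write $\mu=\mu_\phi(\mathcal D)$ and $z=\mu_\phi(Q)-\mu$. We have $y=\mu+\xi$, with $\xi=(\sqrt2/n)\Sigma^{1/2}g$. By Lemma A.2,
$$\mathbb E\|\Pi\xi\|^2\le C\alpha^2,\qquad(I-\Pi)\xi=\eta(I-\Pi)g,\qquad\eta^2=6\Delta^2/n^2\le C\alpha^2/t.\tag{2}$$

*Pruned loss, $n\le D^{1/3}$.* Here $t\ge n/2$ and $\Gamma(n,D)=n$. The point $\Pi\mu_\phi(Q)$ is the projection of $\Pi y$ onto the convex set $\Pi K_\phi$, which contains $\Pi\mu$. Hence $\|\Pi z\|\le\|\Pi\xi\|$. Lemma A.2 gives $\|(I-\Pi)z\|^2\le12\Delta^2\le C\alpha^2n$. Therefore $\mathbb E\|z\|^2\le C\alpha^2n$.

*Full loss, $n>D^{1/3}$.* Now $\mu_\phi(Q)$ is the projection of $y$ onto $K_\phi$, so $\|z\|^2\le\langle z,\xi\rangle$. With (2), this gives
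$$\mathbb E\|z\|^2\le\mathbb E\|\xi\|^2\le C\alpha^2(1+D/t)\le C\alpha^2(1+D/n).\tag{3}$$
For $n\ge D^{2/3}$ we have $\Gamma(n,D)=\max\{1,D/n\}$, so (3) suffices.

For $D^{1/3}<n<D^{2/3}$, we also use
$$\|z\|^2\le\tfrac12\|z\|^2+\tfrac12\|\Pi\xi\|^2+\eta\langle z,(I-\Pi)g\rangle .$$
Since $(I-\Pi)g=\mathbb E[g\mid(I-\Pi)g]$, Jensen's inequality gives
$$\mathbb E\langle z,(I-\Pi)g\rangle\le\mathbb E\max_x\langle\phi(x),(I-\Pi)g\rangle\le w(\phi(\mathcal X)).$$
By (2), Lemma A.3 and $t\ge n/2$,
$$\mathbb E\|z\|^2\le C\alpha^2\big(\sqrt n\log(2n)+\sqrt{D/n}\big).\tag{4}$$
In this range $\sqrt{n+D/n}\le2n$, so the smaller of (3) and (4) is at most $C\alpha^2\log(2D)\Gamma(n,D)$.

In each case, letting $\alpha^2$ decrease to $\mathrm{OPT}(\phi)$ completes the proof. $\blacksquare$

### A.3 Clustered features

Fix $D$ and $T$, and define
$$\mathbb G=B\cap\tfrac1D\mathbb Z^D,\qquad R=\lceil|\mathbb G|\,T e^{2D}\rceil,\qquad\mathcal X=\mathbb G\times\{1,\dots,R\}.$$
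Since $|\mathbb G|\le(2D+1)^D$, this domain has the size stated in Theorem 4.2.

For $0<r\le1$, let $\mathcal F_r$ consist of all maps $\phi:\mathcal X\to B$ whose range can be covered by $66TD=e^q$ balls of radius $3r$ with centers in $B$. These maps are easy for a mechanism that knows the centers.

**Lemma A.4.** *Every $\phi\in\mathcal F_r$ satisfies*
$$\mathrm{OPT}(\phi)\le C\Big(\frac{\sqrt q}{n}+r^2\min\Big\{1,\frac D{n^2}\Big\}\Big).$$

*Proof.* Write $\phi=f_1+f_2$, where $f_1(x)$ is a nearest center and $\|f_2(x)\|\le3r$. Release $\mu_{f_1}(\mathcal D)+(2/n)g$, at privacy cost $\rho/2$, and project it onto the convex hull of the centers. The error $z$ satisfies $\|z\|^2\le(2/n)\langle z,g\rangle$. The Gaussian maximal inequality then gives $\mathbb E\|z\|^2\le2\sqrt{2q}/n$.

Estimating $\mu_{f_2}(\mathcal D)$ by zero has squared error at most $9r^2$. Releasing it with Gaussian noise at cost $\rho/2$ has mean squared error $36r^2D/n^2$. Use the option with the smaller bound, and add the two estimates. $\blacksquare$

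We next construct a random member of $\mathcal F_r$. Let $\gamma=\mathcal N(0,I/(4D))$. Define $\pi:\mathbb R^D\to\mathbb G$ by projecting onto $B$ and then rounding each coordinate toward zero. This map is odd, and
$$\|\pi(\theta)-\pi(\theta')\|\le\|\theta-\theta'\|+\frac2{\sqrt D},\qquad\big(\mathbb E_{\theta\sim\gamma}\|\pi(\theta)-\theta\|^2\big)^{1/2}\le\frac{3}{2\sqrt D}.\tag{5}$$
For the second bound, note that $\|\pi(\theta)-\theta\|\le D^{-1/2}+(\|\theta\|-1)_+$, while $\mathbb E\|\theta\|\le1/2$ and $\operatorname{Var}\|\theta\|\le1/(4D)$.

Give each $u\in\mathbb G$ an independent uniform key $\kappa(u)\in\{1,\dots,R\}$, and write $x_u=(u,\kappa(u))$. For $S\subset\mathbb G$, define
$$\phi_S(x)=\begin{cases}u&\text{if }x=x_u\text{ for some }u\in S,\\0&\text{otherwise.}\end{cases}$$
The keys prevent a small batch from certifying that a point is absent from $S$. Without them, a loss could ask for a point whose neighbors are all absent.

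Finally, let $L=64TD$, and draw $\zeta_1,\dots,\zeta_L$ independently from $\gamma$. The $j$th *decoy* is the set $\pi(\zeta_j+rB)$. If $r^2D\ge1$, then (5) places it within distance $3r$ of $\pi(\zeta_j)$.

### A.4 Training does not find an isolated point

The next lemma does not use privacy. Its failure probability is exponentially small in $r^2D$, although there are only $O(TD)$ decoys. We need this strength in order to apply group privacy afterwards.

**Lemma A.5.** *Fix a black-box mechanism with budget $T$ and a set $S_*\subset\mathbb G$ containing $0$. Fix $u_1,\dots,u_m\in S_*$, and take the dataset $(x_{u_1},\dots,x_{u_m})$. Let $S$ be the union of $S_*$ and the $L$ decoys, and draw $\theta\sim\gamma$ independently. Run the mechanism with the same coins on $\phi_S$ and on $\phi_{S\cup\{\pi(\theta)\}}$. The two runs differ with probability at most $18e^{-2r^2D}$.*

*Proof.* Fix the coins. For $S_*\subset S'\subset\mathbb G$, "the run on $S'$" means the run with feature map $\phi_{S'}$ on the given dataset. The private images have the same features in all these runs.

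Say that a run *uses* $u$ if $x_u$ appears in an answer to one of its queries. Call the run on $S'$ *clean* if it uses no point outside $S'$. That run depends only on the keys of points in $S'$, and its answers contain at most $T$ images. So, if $S'$ is independent of the keys,
$$\Pr(\text{the run on $S'$ is not clean})\le T/R.\tag{6}$$

*Step 1: consistency.* We claim:

> $(*)$ Let $S_*\subset S'\subset S''$. If the run on $S'$ is clean and the run on $S''$ uses no point of $S''\setminus S'$, then the two runs coincide.

Under these assumptions, the two feature maps agree on every image returned in either run. Suppose the runs agree up to some query, so that they submit the same loss. Each of the two returned batches has the same loss under both maps, and each is optimal in its own run. Their losses are therefore equal, and the common tie-breaking order makes the batches equal. Induction proves $(*)$.

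Define the *findable* points of $S'$, and the centers whose decoy would contain one:
$$F(S')=\{u\notin S':\text{the run on }S'\cup\{u\}\text{ uses }u\},$$
$$F^+(S')=\{\zeta:\pi(\zeta+rB)\cap F(S')\ne\emptyset\}=\pi^{-1}(F(S'))+rB.$$

*Step 2: removing decoys.* We show that
$$\Pr\big(\gamma(F^+(S))\ge\tfrac12\big)\le16e^{-2D}.\tag{7}$$

Let $J$ be an independent uniform subset of $\{1,\dots,L\}$ of size $8D$. Let $S_J$ be the union of $S_*$ and the decoys with indices outside $J$. Let $\mathcal E$ be the event that the runs on $S_J\cup\{u\}$ are clean for all $u\in\mathbb G$. By (6) and the choice of $R$, $\Pr(\mathcal E^c)\le e^{-2D}$.

For each $\zeta\in F^+(S)$, let $u(\zeta)$ be the first point of $\pi(\zeta+rB)\cap F(S)$ in a fixed order. Say that $\zeta$ *survives* if neither the run on $S$ nor the run on $S\cup\{u(\zeta)\}$ uses a point of $S\setminus S_J$.

These two runs do not depend on $J$, and together they use at most $2T$ points. Assign to each used point of $S\setminus S_*$ one decoy that contains it. If $J$ avoids the assigned indices, then $\zeta$ survives. This has probability at least $1-2T\cdot8D/L=3/4$ over $J$.

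Let $X\in[0,1]$ be the $\gamma$-measure of the surviving centers. Whenever $\gamma(F^+(S))\ge1/2$, we have $\mathbb E_JX\ge3/8$, and so $\Pr_J(X\ge1/4)\ge1/8$. Consequently,
$$\Pr\big(\gamma(F^+(S))\ge\tfrac12\big)\le8\Pr\big(X\ge\tfrac14\big).\tag{8}$$

Suppose that $X\ge1/4$ and $\mathcal E$ both hold. We draw two conclusions.

- If $\zeta$ survives, then $(*)$ shows that the runs on $S_J\cup\{u(\zeta)\}$ and $S\cup\{u(\zeta)\}$ coincide. Hence $u(\zeta)\in F(S_J)$. It follows that $\gamma(F^+(S_J))\ge1/4$.
- Some center survives, so the run on $S$ uses no point of $S\setminus S_J$. For $u\in S\setminus S_J$, property $(*)$ shows that the run on $S_J\cup\{u\}$ equals the run on $S$, and so does not use $u$. Hence $F(S_J)\cap S=\emptyset$. It follows that $\zeta_j\notin F^+(S_J)$ for every $j\in J$.

Given $J$, the keys and the centers with indices outside $J$, the set $F^+(S_J)$ is fixed. The remaining $8D$ centers are still independent draws from $\gamma$. The two conclusions therefore hold together with probability at most $(3/4)^{8D}\le e^{-2D}$. Thus $\Pr(X\ge1/4)\le2e^{-2D}$, and (8) gives (7).

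*Step 3: isoperimetry.* Suppose that $\gamma(F^+(S))<1/2$. Every point of $\pi^{-1}(F(S))$ is at distance at least $r$ from the complement of $F^+(S)$, which has measure greater than $1/2$. The Gaussian isoperimetric inequality, at coordinate variance $1/(4D)$, gives
$$\gamma\big(\pi^{-1}(F(S))\big)\le e^{-2r^2D}.$$

By $(*)$, the two runs in the lemma coincide if the run on $S$ is clean and $\pi(\theta)\notin F(S)$. By (6) and (7), they differ with probability at most
$$e^{-2D}+16e^{-2D}+e^{-2r^2D}\le18e^{-2r^2D}.\qquad\blacksquare$$

### A.5 Error of any black-box mechanism

Let $C_0=20000$.

**Proposition A.6.** *Let $1\le t\le m$ be an integer and $0<r\le1$. Suppose that*
$$D\min\{r^2,1/t\}\ \ge\ C_0\,(1+n^2/t^2).\tag{9}$$
*If $\mathcal M$ is a black-box mechanism with budget $T$ that satisfies (1) for every $\phi\in\mathcal F_r$, then $\operatorname{err}(\mathcal M,\phi)\ge1/(400t)$ for some $\phi\in\mathcal F_r$.*

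*Proof.* Condition (9) implies $t\le D$, $D\ge C_0$ and $r^2D\ge1$. Draw the keys and decoys as above, and draw $\theta_1,\dots,\theta_t\sim\gamma$ independently. Let $S$ consist of $0$, the points $\pi(\theta_i)$, and the decoys. Since $L+t+1\le66TD$, we always have $\phi_S\in\mathcal F_r$.

Put $b=\lfloor m/t\rfloor\ge m/(2t)$. The dataset $\mathcal D$ has $t$ blocks, the $i$th consisting of $b$ copies of $x_{\pi(\theta_i)}$. It is padded with the image $(0,\kappa(0))$. Its embedding is
$$\mu=\frac bm\sum_{i=1}^t\pi(\theta_i).$$
Let $Y$ be the output, and let $e(Y)=Y/\|Y\|$, with $e(0)$ a fixed unit vector. Define the event
$$\mathcal B_i=\Big\{|\langle e(Y),\theta_i\rangle|>\frac1{10\sqrt t}\Big\}.$$

*Step 1: each $\mathcal B_i$ is unlikely.* Let $\mathbb P$ be the joint law of the construction and the output. Let $\mathbb P_i$ be the corresponding law when block $i$ is replaced by padding, with the feature map unchanged.

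Condition on $(\theta_l)_{l\ne i}$, and apply Lemma A.5 with $S_*=\{0\}\cup\{\pi(\theta_l):l\ne i\}$ and $\theta=\theta_i$. Under $\mathbb P_i$, except with probability $18e^{-2r^2D}$, the output equals a vector that is independent of $\theta_i$. Write $\iota=1+n^2/t^2$. The Gaussian tail bound and (9) give
$$\mathbb P_i(\mathcal B_i)\le2e^{-D/(50t)}+18e^{-2r^2D}\le20e^{-400\iota}.$$

Applying (1) for each realization of the construction gives $\mathrm{KL}(\mathbb P\|\mathbb P_i)\le\rho b^2\le n^2/t^2$. By data processing for the indicator of $\mathcal B_i$,
$$\mathbb P(\mathcal B_i)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P_i)+\log2}{\log(1/\mathbb P_i(\mathcal B_i))}\le\frac{\iota}{400\iota-3}\le\frac1{200}.$$

*Step 2: the output is poorly aligned with the mean.* All expectations below are under $\mathbb P$. Let $\Theta$ be the matrix with columns $\theta_i$, let $s=\sum_i\theta_i$, and let $N$ count the events $\mathcal B_i$ that occur. Splitting the sum according to these events and applying Cauchy–Schwarz gives
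$$|\langle e(Y),s\rangle|\le\frac{\sqrt t}{10}+\sqrt N\,\|\Theta\|_{\mathrm{op}}.$$

The operator norm of a standard Gaussian $D\times t$ matrix has mean at most $\sqrt D+\sqrt t$ and variance at most $1$. Since $t\le D$, this gives $\mathbb E\|\Theta\|_{\mathrm{op}}^2\le2$. Step 1 gives $\mathbb EN\le t/200$. A second application of Cauchy–Schwarz yields
$$\mathbb E|\langle e(Y),s\rangle|\le0.2\sqrt t.$$

*Step 3: the error.* From $\|s\|\ge\|s\|_1/\sqrt D$ we get $\mathbb E\|s\|\ge\sqrt{t/(2\pi)}\ge0.39\sqrt t$. The vectors $\pi(\theta_i)-\theta_i$ are independent and centered, because the rounding map is odd. By (5) and $D\ge C_0$,
$$\mathbb E\Big\|\sum_i\big(\pi(\theta_i)-\theta_i\big)\Big\|\le0.09\sqrt t.$$

Every multiple of $e(Y)$ is at distance at least $\|s\|-|\langle e(Y),s\rangle|$ from $s$. Therefore
$$\mathbb E\|Y-\mu\|\ge\frac bm(0.39-0.2-0.09)\sqrt t\ge\frac1{20\sqrt t}.$$
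Jensen's inequality gives $\mathbb E\|Y-\mu\|^2\ge1/(400t)$. Some realization of the feature map and dataset has mean squared error at least this average. $\blacksquare$

### A.6 Choice of parameters

*Proof of Theorem 4.2.* Put $\nu=n/\sqrt q$, $d=D/q$, and
$$\Lambda=\min\big\{\nu,\ \sqrt{\nu+d/\nu},\ d/\nu\big\}.$$
Each entry is at least $1/\sqrt q$ times the corresponding entry for $(n,D)$. This gives the second inequality of the theorem.

If $\Lambda<3C_0$, any nonconstant map $\mathcal X\to B$ proves the first inequality for small enough $c$, since $\operatorname{err}\ge\mathrm{OPT}>0$. So assume that $\Lambda\ge3C_0$, and set
$$t=\Big\lceil\frac{2C_0\nu}{\Lambda}\Big\rceil,\qquad r^2=\frac{2C_0n^2}{t^2D}.$$

Since $\Lambda\le\nu$, we have $t\le3C_0\nu/\Lambda\le\nu\le n\le m$. Since $\Lambda\le d/\nu$, we have $t\ge2C_0\nu^2/d=2C_0n^2/D$, and hence $r^2\le1/t\le1$. Also $Dr^2=2C_0n^2/t^2\ge C_0(1+n^2/t^2)$. Thus (9) holds, and Proposition A.6 gives a map $\phi\in\mathcal F_r$ with $\operatorname{err}(\mathcal M,\phi)\ge1/(400t)$.

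We may take $\phi$ to be one of the maps $\phi_S$ constructed in that proof. Such a map is nonconstant: its range contains $0$, and each decoy contains a nonzero point because $r>D^{-1/2}$. So $\mathrm{OPT}(\phi)>0$.

Let $\beta=\min\{1,\nu^2/d\}=\min\{1,n^2/D\}$. Lemma A.4 gives $\mathrm{OPT}(\phi)\le C(1/\nu+\beta/t^2)$. Since $\Lambda^2\le\nu+d/\nu\le2\nu/\beta$,
$$t\cdot\mathrm{OPT}(\phi)\le C\Big(\frac1\Lambda+\frac{\beta\Lambda}{\nu}\Big)\le\frac C\Lambda.$$
Hence $\operatorname{err}(\mathcal M,\phi)\ge c\Lambda\,\mathrm{OPT}(\phi)=c\,\Gamma(\nu,d)\,\mathrm{OPT}(\phi)$. $\blacksquare$

*Proof of Theorem 4.3.* Take $\mathcal F=\mathcal F_r$ with $r=c_1a$, where $c_1\le1$ is a sufficiently small absolute constant. Lemma A.4 then gives the first claim.

For the second claim, let $t_0=\lfloor1/(800a^2)\rfloor$, which is at least $1/(1600a^2)$ because $a\le c$. Set $t=\min\{t_0,m\}$. Then $r^2\le1/t$, and
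$$\frac{n^2}{t^2}\le\rho+\frac{n^2}{t_0^2}\le1+1600^2\,n^2a^4.$$
Condition (9) therefore follows from
$$c_1^2a^2D\ge C_0\big(2+1600^2n^2a^4\big).$$
This holds when $a\ge C/\sqrt D$ and $n\le c\sqrt D/a$, for suitable absolute constants. Proposition A.6 gives a map in $\mathcal F$ with error at least $1/(400t)\ge2a^2$. $\blacksquare$
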